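# Active Learning with a Moving Reject Region: Universal Dynamics and Intractable Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based active learning asks for labels in or around a band of low confidence. It is usually explained as stochastic gradient descent on a non-convex loss, and this is correct when the width of the band is frozen. In practice the width moves. Reject option learners train it, and pool-based uncertainty sampling sets it through a label budget. We show that the explanation then fails in a strong sense. Our results cover the double sigmoid algorithm of Shah and Manwani. They also cover binary logistic regression with rank-based selection, even with the rule "label the less confident of two random examples". Finding an approximate fixed point of any of these algorithms is PPAD-hard at inverse polynomial accuracy, whereas it takes polynomial time for a frozen band. On i.i.d. data, the algorithms can simulate any polynomial-space computation, so predicting what they learn is PSPACE-hard. For logistic regression, this holds both with gradient steps and with exact refitting after every label. Already in five dimensions, the error of uncertainty sampling can swing between 1% and 99% forever.

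## 1 Introduction

A reject option classifier withholds its prediction when its confidence is low (Chow 1970). A margin-based active learner uses the same signal to decide which labels to buy (Lewis and Gale 1994). Both depend on a band around the decision boundary, and both must choose how wide this band is.

The width is rarely fixed in advance. Consider a laboratory that screens samples automatically and can send one in ten to a pathologist. It sends those on which the classifier is least sure, and it retrains on the answers. The classifier determines the width, the width determines the training data, and the training data determine the next classifier. The laboratory would like to know that this process settles down.

Formally, let $f(\mathbf x)$ be a linear score and let $\rho\ge 0$ be a width. The classifier predicts $\operatorname{sign} f(\mathbf x)$ if $|f(\mathbf x)|>\rho$. Otherwise it rejects, at a cost $d\in(0,1/2)$. Shah and Manwani (2020) propose online active algorithms that learn $f$ and $\rho$ together. Their double sigmoid algorithm (DSAL) queries mostly near the surfaces $f=\pm\rho$ and takes a gradient step on each queried example. They ask whether it converges. Their local regret bound is linear in the number of trials, so it leaves this question open.

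There are good reasons to expect convergence. Guillory, Chastain, and Bilmes (2009) observe that many online active learners perform stochastic gradient descent (SGD) on a non-convex loss. Mussmann and Liang (2018) prove that uncertainty sampling at a fixed scale converges to stationary points of a smoothed zero-one loss. Liu and Li (2023) develop a theory of such equivalent losses and give the integrability condition for their existence. Raj and Bach (2022) and Haimovich et al. (2023) prove rates for particular query functions under assumptions such as separability. None of these results gives convergence on arbitrary data when the width is learned or is set by a budget.

In this paper, we show that no such guarantee exists. The width adds one feedback loop to a gradient system. We prove that one loop is enough for general computation and for intractable fixed points.

The closest hardness results give the adversary more freedom than we do. Chatziafratis, Roughgarden, and Wang (2019) simulate computations with online gradient descent by choosing the order of the examples. Our examples are i.i.d. Anagnostides et al. (2026) prove PPAD-hardness of stable points in performative prediction (Perdomo et al. 2020) by designing how the distribution reacts to the model. Here the reaction is a fixed, standard sampling rule. The ability of a rank-one term to complicate a gradient system is known for reaction–diffusion equations (Fiedler and Poláčik 1990).

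### Our Contributions

The following results hold for DSAL and for logistic regression with every rank rule (Definition 1).

- We show that, on suitable data of polynomial size, these algorithms emulate gradient systems with one linear feedback loop (Theorem 5).
- We prove that finding an approximate fixed point is PPAD-hard (Theorem 8). This obstacle applies to every method of looking for one.
- We prove that the algorithms can run any polynomial-space computation (Theorem 9). This gives unconditional non-convergence and exponential delays, as well as PSPACE-hardness (Corollary 10).

## 2 Active Learning with a Moving Width

Examples come from a finitely supported distribution $P$ with rational entries. Each query returns a fresh label $y\in\{-1,1\}$ drawn from $P(\cdot\mid\mathbf x)$. We write $\pi(a)=1/(1+\exp(-a))$ and $s=\pi'=\pi(1-\pi)$. The vector of all trained parameters is $\theta$.

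### 2.1 Double Sigmoid Active Learning

In DSAL, $\theta$ consists of the weights of $f$ and the width $\rho$. The loss is
$$L_{ds}=2d\,\pi(\rho-yf(\mathbf x))+2(1-d)\,\pi(-\rho-yf(\mathbf x)).$$
At trial $t$, DSAL draws $\mathbf x$ and queries its label with probability $4s(|f(\mathbf x)|-\rho)$. After a query, it replaces $\theta$ by $\theta-\eta_t\nabla_\theta L_{ds}$. We fix any rational $d\in(0,1/2)$. We have set the slope of the sigmoids to one, since other slopes only rescale $\theta$ and $\eta_t$.

### 2.2 Uncertainty Sampling by Rank

Here $f(\mathbf x)=\theta\cdot\mathbf x$, and the loss is the logistic loss $-\log\pi(yf(\mathbf x))$.

**Definition 1.** A *rank rule* is a non-increasing, non-constant probability density $\varphi$ on $[0,1]$. We take it to be piecewise polynomial with rational data, and continuous at $0$ and $1$.

> **Algorithm 1: Uncertainty sampling with rank rule $\varphi$**
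>
> For $t=1,2,\dots$:
> 1. Draw $u$ with density $\varphi$.
> 2. Select the instance at quantile $u$ of $|\theta_t\cdot\mathbf x|$ under $P$. Ties may be broken in any way that does not use the label.
> 3. Query its label.
> 4. *Gradient version:* take an SGD step of size $\eta_t$. *Refitting version:* minimize the total loss on all labeled examples, including an initial seed set.

Labeling the least confident of $B\ge2$ random examples is the rule $\varphi(u)=B(1-u)^{B-1}$. We call it *best-of-$B$*. Labeling a random rejected example, with the width tuned to reject a fraction $\alpha\in(0,1)$, is the rule $\varphi(u)=\mathbb I_{\{u\le\alpha\}}/\alpha$. The excluded constant density is passive learning.

### 2.3 Rest Points

The *drift* $D(\theta)$ is the expected gradient update in one trial, divided by the step size. It can be discontinuous for a rank rule. We therefore use a permissive notion of fixed point, which makes our hardness result stronger.

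**Definition 2.** Let $K$ be a compact convex set of parameters. A point $\theta\in K$ is an *$\epsilon$-rest point* if the closed convex hull of $\{D(\theta'):\|\theta'-\theta\|\le\epsilon\}$ is within distance $\epsilon$ of the outward normal cone of $K$ at $\theta$.

In particular, every point of $K$ with $\|D(\theta)\|\le\epsilon$ qualifies. For a rank rule, so does every classifier that minimizes the logistic loss over $K$ on the distribution that it selects itself. Rest points always exist. Indeed, the average $D_\epsilon$ of $D$ over balls of radius $\epsilon$ is continuous, and Brouwer's theorem applies to $\theta\mapsto\operatorname{proj}_K(\theta+D_\epsilon(\theta))$.

For comparison, suppose that the width is frozen. The query probability is then a fixed function $p(|f|)$, and the loss is a fixed Lipschitz function $\ell(yf)$. As in the works cited above,
$$D=-\nabla\,\mathbb E\,\tilde\ell(yf),\qquad \tilde\ell'(a)=p(|a|)\,\ell'(a).$$
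Thus $D_\epsilon$ is a Lipschitz gradient field. Projected SGD on it finds an $\epsilon$-rest point in time polynomial in the dimension, $1/\epsilon$, the feature norms and the diameter of $K$.

## 3 Proposed Approach: Emulating One Feedback Loop

A moving width can respond to the weights in one direction and push them in another. The next definition isolates this effect. Throughout, $q\ge2$ is a fixed constant.

**Definition 3.** A *one-loop field of size $S$* on $\mathbb R^n$ is
$$F(\mathbf w)=-\nabla\Phi(\mathbf w)+(\mathbf b\cdot\mathbf w)\,\mathbf c,$$
where $\|\mathbf b\|=1$ and $n,\|\mathbf c\|\le S$. The potential $\Phi$ is a sum of at most $S$ polynomial-time computable $C^2$ functions of at most $q$ coordinates each. These functions and their first two derivatives are bounded by $S$ on $[-3,3]^q$.

We split $\theta=(\mathbf w,\xi)$ and $D=(D_w,D_\xi)$, with $\mathbf w\in\mathbb R^n$. For a rank rule, $\xi$ is one additional weight $w_0$. For DSAL, $\xi=(w_0,\rho)$. We set
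$$K=\{\|\mathbf w\|\le1\}\times K_0 .$$
Here $K_0=[-2,2]$ for a rank rule. For DSAL, $K_0$ is a disc that depends only on $d$. We write $2K$ for the set obtained by doubling both radii.

**Definition 4.** The distribution $P$ *$\epsilon$-emulates* $F$ if there are $\kappa,r,\lambda>0$ and an affine map $\xi^*(\mathbf w)=\xi_0+M\mathbf w$, sending the unit ball into $K_0$, with the following properties. For every $\theta\in2K$, with $e=\xi-\xi^*(\mathbf w)$:

- **(E1)** If $\|e\|\le r$, then $\|D_w-\kappa F(\mathbf w)\|\le\kappa\epsilon$ and $\|MD_w\|\le\lambda$.
- **(E2)** If $\|e\|\ge r/2$, then $D_\xi\cdot e\le-2\lambda\|e\|$.

We call $\{\|\mathbf w\|\le2,\ \|e\|\le r\}$ the *tube*. Condition (E2) holds the algorithm in the tube, and (E1) makes it follow $F$ there.

**Theorem 5.** Fix DSAL or a rank rule. Given a one-loop field $F$ of size $S$ and $\epsilon\in(0,1)$, one can construct in time $\operatorname{poly}(S/\epsilon)$ a distribution that $\epsilon$-emulates $F$. The tube lies in $2K$. The feature norms and $1/\kappa,1/r,1/\lambda,\|M\|$ are at most $\operatorname{poly}(S/\epsilon)$.

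We prove this in Appendix A. For a rank rule, the labels follow a logistic model, up to rounding, on all but an inverse polynomial fraction of the mass. So very little misspecification is needed.

The next lemma passes from the drift to the random iterates. No projection is used.

**Lemma 6.** Let $P$ be given by Theorem 5, and let $\|\mathbf w_1\|<1$ and $\zeta\in(0,1)$. Start DSAL or the gradient version at $(\mathbf w_1,\xi^*(\mathbf w_1))$, with any positive step sizes satisfying
$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2\le\zeta/\operatorname{poly}(S/\epsilon).\tag{1}$$
Alternatively, start the refitting version from a suitable, efficiently computable seed of size $\operatorname{poly}(S/\epsilon)/\zeta$. With probability at least $1-\zeta$, the following holds.

The iterates $\mathbf w_t$ are the successive corners of a piecewise linear path $\mathbf w(\tau)$, $\tau\in[0,\infty)$, that starts within $\epsilon$ of the given point. Until this path leaves the unit ball, consecutive corners are within $\epsilon$ of each other, and for all $\tau\le\tau'$,
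$$\Big\|\mathbf w(\tau')-\mathbf w(\tau)-\int_\tau^{\tau'}F(\mathbf w(a))\,da\Big\|\le3\epsilon(1+\tau'-\tau).\tag{2}$$

We prove this in Appendix B.

## 4 Hardness of Finding a Rest Point

PPAD is the complexity class of Brouwer fixed points (Papadimitriou 1994). A gradient field on a ball always has rest points that are easy to find, because descent reaches one, possibly on the boundary. We construct a potential whose critical points are all hard to find. We then add a tiny feedback loop that removes every rest point on the boundary.

**Lemma 7.** The following problem is PPAD-hard. Given a one-loop field $F$ of polynomial size and an inverse polynomial $\epsilon_1$, find $\mathbf w$ in the unit ball such that $F(\mathbf w)$ is within $\epsilon_1$ of the normal cone of the ball at $\mathbf w$.

We prove this in Appendix C.

**Theorem 8.** Fix DSAL or a rank rule. Given $P$ and $\epsilon$, finding an $\epsilon$-rest point in $K$ is PPAD-hard. This holds even when $1/\epsilon$ and the feature norms are polynomial in the size of $P$.

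We prove this in Appendix D. The theorem gives the solver the whole distribution, including all label probabilities. Hence no choice of initialization, step size, momentum, averaging or refitting schedule always reaches a rest point in polynomial time, unless all of PPAD is solvable in randomized polynomial time. By Section 2.3, freezing the width makes the same task easy.

## 5 Long-Run Behavior of the Algorithms

Call $g:\{-1,1\}^m\to\{-1,1\}^m$ *local* if each output bit depends on a bounded number of input bits. One step of a space-bounded Turing machine is such a map.

**Theorem 9.** Fix DSAL, or either version of Algorithm 1 with any rank rule. Let $g$ be local, let $\mathbf z^0\in\{-1,1\}^m$, and put $\mathbf z^{k+1}=g(\mathbf z^k)$. In time $\operatorname{poly}(m/\zeta)$, one can construct a distribution on $\mathbb R^{2m+3}\times\{-1,1\}$, a starting point or seed, and $m$ test instances with the following property.

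Let the step sizes, if used, satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2\le\zeta/\operatorname{poly}(m)$. Then, with probability at least $1-\zeta$, there are trials $1=T_0<T_1<\cdots$ such that, for every $k$:

1. At trial $T_k$, the predicted labels of the test instances are $\mathbf z^k$.
2. If $z^k_j=z^{k+1}_j$, test instance $j$ keeps this label from trial $T_k$ to trial $T_{k+1}$.

We prove this in Appendix E. The failure probability covers the entire infinite run.

**Corollary 10.** Each algorithm in Theorem 9 has the following properties, from suitable starting points or seeds and with step sizes as above.

1. There is a distribution in five dimensions on which, with probability at least $0.99$, the prediction at a fixed instance changes sign infinitely often.
2. For best-of-$B$, with any fixed $B\ge2$, this distribution can be chosen so that the classification error is at most $1\%$ infinitely often and at least $99\%$ infinitely often.
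3. It is PSPACE-hard to distinguish whether, with probability at least $0.99$, a given instance is always labeled $-1$ or is eventually always labeled $+1$. In the second case, the first change can take $2^{\Omega(m)}$ trials on an input of size $\operatorname{poly}(m)$.

We prove this in Appendix F.

## 6 Conclusion

With a frozen band, margin-based active learning is an optimization method. When the band is learned by DSAL or set by rank, it can compute arbitrary space-bounded functions, and its fixed points are as hard to find as Brouwer fixed points. These are worst-case results. The distributions are designed, the simulation uses a designed start, and Theorem 8 concerns a bounded parameter set. They show that a convergence theorem for these algorithms must restrict the data, the initialization, or the way the width responds to the classifier.

## A Proof of Theorem 5

In this appendix, $O(\cdot)$ and $C$ hide factors polynomial in $S/\epsilon$. They never depend on the small parameters $h$ and $\delta$, which we choose last as sufficiently small inverse polynomials. At the end, we round all data to a much finer inverse polynomial precision. This does not affect the estimates.

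### A.1 Ridge Form

On $\|\mathbf w\|\le2$, we can approximate $-\nabla\Phi$ to any inverse polynomial accuracy by a sum of polynomially many terms
$$g(\mathbf v\cdot\mathbf w)\,\mathbf v,\qquad\|\mathbf v\|=1,\tag{3}$$
where each $g$ has polynomial supremum and Lipschitz constant.

To see this, multiply each summand of $\Phi$ by a smooth cutoff that equals one on $[-2,2]^q$ and is supported inside $(-3,3)^q$. Extend the product periodically and take its Fejér mean of order $N$. Taking this mean commutes with differentiation, and the gradient is Lipschitz. The error in the gradient is therefore $O(N^{-1}\log N)$. The mean is a sum of $O(N^q)$ sinusoids of linear forms, whose gradients have the form (3). Riemann sums in $q$ dimensions compute the coefficients to the required accuracy.

### A.2 Rank Rules

Choose a rational $u_0\in(0,1)$ in the interior of a piece of $\varphi$, such that $\Gamma=\varphi(u_0)-\varphi(1)>0$. Define
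$$W_1=\int_0^{u_0}\varphi,\qquad W_2=1-W_1,\qquad\beta=\frac{2W_2s(2)}{W_1s(1)}.$$

**Threshold form.** We first approximate $F$ within $\epsilon/2$ on $\|\mathbf w\|\le2$ by
$$\sum_k\omega_k\big(\varphi(1)+\Gamma\,\mathbb I_{\{\mathbf v_k\cdot\mathbf w<t_k\}}\big)(\mathbf v_k+\mathbf c),\tag{4}$$
with $\|\mathbf v_k\|=1$, $|t_k|\le3$ and $\sum|\omega_k|=O(1)$.

A Lipschitz function $g$ is approximated by a step function on a fine grid in $[-3,3]$. Its jumps determine the weights $\omega_k$. The additive constant is fixed through the threshold $t=3$, whose indicator always equals one. This produces $g(\mathbf v\cdot\mathbf w)(\mathbf v+\mathbf c)$. Using $-\mathbf v$ produces $g(\mathbf v\cdot\mathbf w)(-\mathbf v+\mathbf c)$.

Half the difference of these two fields is (3). Half their sum, with $\mathbf v=\mathbf b$ and $g(a)=a$, is the loop term. We choose the grids so fine that the error remains at most $\epsilon/2$ if, in each grid, the indicator of the threshold nearest to $\mathbf v\cdot\mathbf w$ is replaced by any number in $[0,1]$.

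**The distribution.** The last coordinate of each instance multiplies $\xi$, and $\mathbf e_j$ is a standard basis vector.

| Type | Instance | Probability of $y=1$ | Mass |
|---|---|---|---|
| axis $j\le n$ | $(h^3\mathbf e_j,\ h^2)$ | $\pi(h^2)$ | $h/n$ |
| low | $(-\beta h^4\mathbf c,\ 1)$ | $\pi(1)$ | $u_0-h$ |
| unit $k$ | $(h^4(\mathbf v_k+\mathbf c),\ 2-h^4t_k)$ | $\pi(2)+\operatorname{sign}(\omega_k)/10$ | $h\lvert\omega_k\rvert$ |
| high | $(h^4\mathbf c,\ 2)$ | $\pi(2)$ | the rest |

The axis points are needed only for refitting. If an instance $\mathbf x$ with label probability $p^+$ is selected, its mean update is $(p^+-\pi(\theta\cdot\mathbf x))\mathbf x$. We take $\xi^*\equiv1$, so $M=0$ and $e=\xi-1$.

**Verification of (E2).** Since $\varphi$ is bounded, the selected instance is the low or the high point with probability $1-O(h)$. These two points contribute $a(\pi(a)-\pi(a\xi))+O(h^4)$ to the update of $\xi$, with $a=1$ and $a=2$ respectively. For $|\xi|\le4$, this gives
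$$D_\xi\operatorname{sign}(e)\le-s(8)|e|+O(h).$$
So (E2) holds with $\lambda=h$ and $r=Ch$, for a large enough $C$.

**Verification of (E1).** In the tube, all scores are positive. The axis points occupy the quantiles $[0,h]$, and the low point occupies $[h,u_0]$. The low and high points are selected with probabilities $W_1+O(h)$ and $W_2+O(h)$. Their residuals $p^+-\pi(\theta\cdot\mathbf x)$ are $-s(1)e+O(h^2)$ and $-2s(2)e+O(h^2)$. Their joint contribution to $D_w$ is thus
$$h^4\big(\beta W_1s(1)-2W_2s(2)\big)e\,\mathbf c+O(h^6)=O(h^6).$$
The axis points contribute $O(h^7)$.

The score of unit $k$ exceeds that of the high point by $h^4(\mathbf v_k\cdot\mathbf w-t_k\xi)$. If this number is negative, the unit has quantile $u_0+O(h)$. If it is positive, the unit has quantile $1-O(h)$. Its selection probability is therefore
$$h|\omega_k|\big(\varphi(1)+\Gamma\,\mathbb I_{\{\mathbf v_k\cdot\mathbf w<t_k\xi\}}+O(h)\big),$$
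where a tie gives an indicator value in $[0,1]$. Its residual is $\operatorname{sign}(\omega_k)/10+O(h)$.

Since $\xi=1+O(h)$, only the nearest threshold in each grid can behave differently from (4). Summing over the units gives
$$\big\|D_w-\tfrac{h^5}{10}F(\mathbf w)\big\|\le\tfrac{h^5}{10}\big(\epsilon/2+O(h)\big).$$
This proves (E1) with $\kappa=h^5/10$.

### A.3 DSAL

We use positive weights in place of probabilities. Normalizing them only rescales $D$.

Let $k=s^2$ and $l=k'/k$, so that $l(u)=-2\tanh(u/2)$. Consider an instance with $f>0$ and label probability $p^+$, and put $U=f-\rho$ and $V=f+\rho$. Differentiating $L_{ds}$ and multiplying by the query probability gives the mean update
$$8(p^+-1+d)\,k(U)\nabla U+8(p^+-d)\,s(U)s(V)\nabla V.\tag{5}$$

**The core.** A core instance has the form $(\delta\mathbf z,\rho_0+u)$, where $u\ge0$ and $\rho_0$ is a large constant. Put $\xi_0=(1,\rho_0)$, $\Delta=\xi-\xi_0$ and $\mathbf a_u=(\rho_0+u,-1)$. Then
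$$U=u+\mathbf a_u\cdot\Delta+\delta\,\mathbf z\cdot\mathbf w.$$
We begin with four *probes*, given by
$$(u,\mathbf z)=(1,\mathbf b),\ (0,-\mathbf b),\ (2,\mathbf c),\ (0,-\mathbf c).$$
Each has $p^+=d$ and weight $1/(8(1-2d)k(u))$. By (5), it contributes $-k(U)\nabla U/k(u)$.

We now add core instances with $\mathbf z=0$. Let $X(\xi)$ be the $\xi$-drift of the whole core at $\mathbf w=0$, and let $J$ be its Jacobian at $\xi_0$. We claim that the added instances can be chosen, depending only on $d$, so that
$$X(\xi_0)=0,\qquad J+J^\top\prec0,\qquad J\ne J^\top.\tag{6}$$

Write $\mathbf a_u=T(1,u)^\top$, where $T=\left(\begin{smallmatrix}\rho_0&1\\-1&0\end{smallmatrix}\right)$. For a field with value $X_0$ and Jacobian $J_0$ at $\xi_0$, define its *signature* as
$$\big(T^{-1}X_0,\ \tfrac12T^{-1}(J_0+J_0^\top)T^{-\top}\big)\in\mathbb R^5.$$
The signature of $k(U)\nabla_\xi U$ is $E(u)=(k,uk,k',uk',u^2k')$, which does not depend on $\rho_0$. These five functions are linearly independent on $(0,\infty)$, because $l$ is not a rational function. Hence there are rational $u_1,\dots,u_5>0$ for which the vectors $E(u_i)$ form a basis.

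At each $u_i$, we place one instance with $p^+=1$ and weight $W$, and one with $p^+=d$ and weight $m_i$. The signature of $s(U)s(V)\nabla_\xi V$ tends to zero as $\rho_0\to\infty$, since $s(V)$ and $s'(V)$ decay exponentially. So we can fix $\rho_0$ such that the total signature of the five instances with $p^+=1$ has positive coordinates in the basis $E(u_i)$.

These coordinates are proportional to $W$. The other five instances subtract $8(1-2d)m_iE(u_i)$, and the probes add a fixed vector. For large $W$, we can therefore choose positive $m_i$ that make the total signature $(0,-I)$. This gives the first two conditions in (6).

Only the second term of (5) contributes to $J-J^\top$, and
$$J_{12}-J_{21}=-16(1-d)W\sum_i(\rho_0+u_i)\,s'(u_i)\,s(2\rho_0+u_i)>0.$$
This proves (6).

**The loop.** Define
$$G=-l(1)\,\mathbf b\mathbf a_1^\top-l(2)\,\mathbf c\mathbf a_2^\top,\qquad Q=-l(1)\,\mathbf b\mathbf b^\top-l(2)\,\mathbf c\mathbf c^\top.$$
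The vectors $\mathbf z$ of the probes sum to zero, and $l(0)=0$. Taylor expansion gives
$$
\begin{aligned}
D_\xi^{\rm core}&=X(\xi)+\delta G^\top\mathbf w+O(\delta\|\Delta\|+\delta^2),\\
D_w^{\rm core}&=\delta G\Delta+\delta^2Q\mathbf w+O\big(\delta(\|\Delta\|+\delta)^2\big).
\end{aligned}\tag{7}
$$
Set $M=-\delta J^{-1}G^\top$. When $\|e\|=O(\delta^2)$, we obtain
$$D_w^{\rm core}=\delta^2(Q-GJ^{-1}G^\top)\mathbf w+O(\delta^3).$$
The vectors $\mathbf a_1,\mathbf a_2$ are independent, and $J^{-1}$ is not symmetric. Hence $Q-GJ^{-1}G^\top$ is a symmetric matrix plus $\chi\,\mathbf c\mathbf b^\top$, for a constant $\chi\ne0$. Replacing $\mathbf c$ by $-\mathbf c$ in the probes if necessary, we may assume $\chi>0$. Put $\kappa=\chi\delta^2$.

**The potential.** The remaining field $F(\mathbf w)-\chi^{-1}(Q-GJ^{-1}G^\top)\mathbf w$ is a gradient to which Section A.1 applies. It suffices to produce each term (3), multiplied by $\kappa$.

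An instance with a deterministic label $y$ updates the weights by $yA(yf,\rho)\mathbf x$ in expectation, where
$$A(a,\rho)=8s(|a|-\rho)\big[d\,s(a-\rho)+(1-d)s(a+\rho)\big].$$
This function is positive and Lipschitz, and it decays exponentially in $a$. Let $A_0=\int A(a,\rho_0)\,da$. Take a large polynomial $\Lambda$ and a grid of mesh $\mu=\Lambda^{-3}$ in $[-3,3]$. For each grid point $t$ with $g(t)\neq0$, add the instance $\Lambda(\mathbf v,-t)$ with label $y_t=\operatorname{sign}g(t)$ and weight $\kappa\mu|g(t)|/A_0$. At $\xi=\xi_0$, with $a=\mathbf v\cdot\mathbf w$, these instances contribute
$$\kappa\,\mathbf v\sum_t g(t)\,\frac{\mu\Lambda}{A_0}A\big(y_t\Lambda(a-t),\rho_0\big).$$

The terms with $|t-a|>\Lambda^{-1/2}$ are negligible. If $g$ has constant sign on the remaining interval, the kernel weights form a Riemann sum for an integral close to one. Otherwise, $g$ is uniformly small there and the kernel weights sum to at most three. In both cases, the sum differs from $g(a)$ by at most $\Lambda^{-1/2}$ times a polynomial that does not depend on $\Lambda$.

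We fix $\Lambda$ so that all approximation errors total at most $\kappa\epsilon/2$. Moving $\xi$ by $O(\delta)$ changes the contribution by $O(\kappa\delta)$. The added instances contribute $O(\delta^2)$ to $D_\xi$.

**Verification.** By (6) and (7), there are constants $c_0,C_0>0$, depending only on $d$, such that near $\xi_0$,
$$D_\xi\cdot e\le-c_0\|e\|^2+C_0\|e\|^3+O(\delta\|e\|^2+\delta^2\|e\|).$$
Take $K_0$ to be a sufficiently small fixed disc around $\xi_0$. Then (E2) holds with $\lambda=\delta^2$ and $r=C\delta^2$. In the tube, we have $\|D_w-\kappa F\|\le\kappa(\epsilon/2+O(\delta))$ and $\|MD_w\|=O(\delta^3)$. This proves (E1). ∎

## B Proof of Lemma 6

**Gradient steps.** This is a quantitative form of the ODE method (Benaïm 1999). Here $C$ denotes polynomials in $S/\epsilon$, which may include $1/h$ and $1/\delta$.

Write $\theta_{t+1}=\theta_t+\eta_tG_t$, where $\|G_t\|\le C$, and stop the process when it leaves the tube. Let
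$$N_t=\sum_{i<t}\eta_i\big(G_i-D(\theta_i)\big).$$
Fix a sufficiently small inverse polynomial $\nu$. By (1), we may assume that $\eta_t\le\nu$ for all $t$. By Doob's inequality and (1), $\sup_t\|N_t\|\le\nu$ with probability at least $1-\zeta/2$. We work on this event.

Let $e_t$ and $\hat e_t$ be the values of $e$ at $\theta_t$ and at $\theta_t-N_t$. Then
$$\|\hat e_t-e_t\|\le C\nu,\qquad\hat e_{t+1}=\hat e_t+\eta_t(D_\xi-MD_w).$$
If $\|\hat e_t\|\ge0.6r$, then (E1) and (E2) give
$$\hat e_t\cdot(D_\xi-MD_w)\le-\lambda r/2+C\nu,$$
and so $\|\hat e_{t+1}\|\le\|\hat e_t\|$. Otherwise, $\|\hat e_{t+1}\|\le0.7r$. By induction, $\|e_t\|\le0.8r$. Thus the process stays in the tube as long as $\|\mathbf w_t\|\le2$.

Place iterate $t$ at time $\tau_t=\kappa\sum_{i<t}\eta_i$ and interpolate linearly. The error in (2) has three parts. The noise contributes at most $2\nu$. Condition (E1) contributes $\epsilon(\tau'-\tau)$. The interpolation contributes $C\nu(\tau'-\tau)$. This proves (2), even if (E1) holds only with $2\epsilon$.

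The argument used only bounded updates whose conditional means satisfy (E1) and (E2) inside the tube.

**Refitting.** As in Mussmann and Liang (2018), we view a refit as a preconditioned gradient step. We use the notation of Section A.2, and we index the iterates by the number $t$ of labeled examples.

In the tube, the selection distribution lies in a convex set $\mathcal Q$ described as follows. The low and high points have probabilities $W_1+O(h)$ and $W_2+O(h)$. Each axis point has probability $(\varphi(0)+O(h))h/n$. The units have total probability $O(h)$.

Consider any distribution within total variation $h^{10}$ of $\mathcal Q$, and any $\theta$ in the tube. The Hessian $H=\mathbb E\,s(\theta\cdot\mathbf x)\mathbf x\mathbf x^\top$ has blocks
$$H_{\xi\xi}=W_1s(1)+4W_2s(2)+O(h),\qquad H_{w\xi}=O(h^5),\qquad H_{ww}=\frac{\varphi(0)h^7}{4n}\big(I+O(h)\big).$$
The terms of order $h^4$ in $H_{w\xi}$ cancel by the choice of $\beta$. In particular, $H\succeq\mu_0I$ for an inverse polynomial $\mu_0$. In the tube, $D_\xi=O(h)$ and $D_w=O(h^5)$. Block elimination therefore gives
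$$(H^{-1}D)_w=\frac{4n}{\varphi(0)h^7}\big(D_w+O(h^6)\big),\qquad(H^{-1}D)_\xi=\frac{D_\xi+O(h^3)}{H_{\xi\xi}}.\tag{8}$$

Let $\theta^\circ=(\mathbf w_1,1)$. We choose a seed of size $n_0$ whose instance frequencies match the selection distribution at $\theta^\circ$, and whose label frequencies match $\pi(\theta^\circ\cdot\mathbf x)$, both up to rounding. Its minimizer is within $C/n_0$ of $\theta^\circ$.

We apply Azuma's inequality to the count of each instance and take a union bound over $t\ge n_0$. For $n_0\ge C/\zeta$, with probability at least $1-\zeta/2$, the frequencies remain within $h^{10}$ of $\mathcal Q$ until the process leaves the tube. We also stop the process if this fails.

Before stopping, the empirical Hessian $H_t$ at $\theta_t$ satisfies the estimates above. The total loss is $t\mu_0/2$-strongly convex in a neighborhood of $\theta_t$ of inverse polynomial radius. Adding one example therefore moves its minimizer by at most $C/t$. The logistic loss has a Lipschitz Hessian, so expanding the optimality condition gives
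$$\theta_{t+1}=\theta_t+\tfrac1t\big(H_t^{-1}G_t+R_t\big),\qquad\|R_t\|\le C/t.$$
Here $G_t$ is the negative gradient on the new example. For large $n_0$, (8) shows that the conditional mean of the bracket satisfies (E1) and (E2) in the tube, with accuracy $2\epsilon$ and polynomially rescaled $\kappa$ and $\lambda$. The first part now applies with $\eta_t=1/t$ for $t\ge n_0$. ∎

## C Proof of Lemma 7

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al. 2022). An instance has $m$ nodes, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to the following conditions.

- A NOR gate has two inputs and one output. The output is $0$ if some input is $1$, and it is $1$ if both inputs are $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

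By taking two copies of the instance, we may assume that $m$ is even. In this appendix, $C$ denotes absolute constants.

Fix a non-decreasing $C^3$ piecewise polynomial $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We define $g:\mathbb R^m\to[0,1]^m$ gate by gate. The output of a NOR gate with inputs $i,j$ is $(1-\sigma(3z_i-1))(1-\sigma(3z_j-1))$. The outputs of a PURIFY gate with input $i$ are $\sigma(6z_i-2)$ and $\sigma(6z_i-3)$. Note that $\partial_jg=0$ whenever $z_j\notin[0,1]$.

Call $\mathbf z$ *good* if, for every node $p$,
$$g_p(\mathbf z)=0\ \Rightarrow\ z_p\le1/3,\qquad g_p(\mathbf z)=1\ \Rightarrow\ z_p\ge2/3.$$
A good vector yields a solution: read $z_p\le1/3$ as $0$, read $z_p\ge2/3$ as $1$, and read all other values as $\bot$. Every $\mathbf z$ with $\|\mathbf z-g(\mathbf z)\|_\infty\le1/3$ is good.

### C.1 A Potential with Hard Critical Points

We adapt an idea of Bernasconi and Castiglioni (2026). Each node holds many copies of a hard instance, and each copy guesses an unwanted feedback coefficient.

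Let $I=C_0m^3$ for a large integer constant $C_0$, and let $\epsilon_0=I^{-2}$. A bar denotes a fixed $C^3$ saturation, applied coordinatewise. It is the identity on $[-I^2,I^2]$, is bounded by $I^2+1$, has derivative in $[0,1]$, and has bounded higher derivatives.

The variables are $\mathbf u_{pi},\mathbf v_{pi}\in\mathbb R^m$, for $p\le m$ and integers $|i|\le I$, together with $\boldsymbol\alpha,\mathbf z,\boldsymbol\beta,\boldsymbol\psi\in\mathbb R^m$. Put $H_p=\sum_{i,j}\tanh(u_{pij})\,g_j(\mathbf v_{pi})$, and define
$$
\begin{aligned}
\Phi_0&=\mathbf u\cdot\mathbf v+\boldsymbol\alpha\cdot\mathbf z+\boldsymbol\beta\cdot\boldsymbol\psi+\Psi,\\
\Psi&=\sum_{p,i}\big(\tfrac i2-100\bar\alpha_p\big)\|\bar{\mathbf u}_{pi}\|^2-\sum_p\bar\beta_pH_p-\sum_p\bar\psi_p\,g_p(\mathbf z).
\end{aligned}
$$
After expansion, each term depends on at most four coordinates. Moreover, $\|\nabla\Psi\|\le L$ everywhere, for a polynomial $L\ge1$.

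We claim that if $\|\nabla\Phi_0\|\le\epsilon_0$, then $\mathbf z$ or one of the vectors $\mathbf v_{pi}$ is good.

The partial derivatives in $\boldsymbol\psi,\boldsymbol\beta,\mathbf z,\mathbf v$, taken in this order, give
$$|\beta_p|\le2,\qquad|\psi_p|\le CmI,\qquad|\alpha_p|\le Cm^2I,\qquad|u_{pij}|\le Cm.$$
So no saturation is active. Writing $\approx$ for equality up to $\epsilon_0$, we obtain
$$\beta_p\approx g_p(\mathbf z),\qquad\psi_p\approx H_p,\qquad\alpha_p\approx\sum_k\psi_k\,\partial_pg_k(\mathbf z),\qquad z_p\approx100\sum_i\|\mathbf u_{pi}\|^2,\tag{9}$$
$$u_{pij}\approx\beta_p\sum_k\tanh(u_{pik})\,\partial_jg_k(\mathbf v_{pi}),\tag{10}$$
$$v_{pij}+(i-200\alpha_p)\,u_{pij}\approx\beta_p\operatorname{sech}^2(u_{pij})\,g_j(\mathbf v_{pi}).\tag{11}$$

If $v_{pij}\notin[0,1]$, then (10) gives $|u_{pij}|\le\epsilon_0$. Otherwise, (11) gives $|i-200\alpha_p|\,|u_{pij}|\le4$. Hence
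$$|H_p|\le m\sum_{|i|\le I}\Big(\epsilon_0+\min\Big\{1,\frac4{|i-200\alpha_p|}\Big\}\Big)\le Cm\log I.$$
By (9), $|200\alpha_p|\le Cm^2\log I\le I$. Each node $p$ therefore has a copy $i$ with $|i-200\alpha_p|\le1/2$.

If $g_p(\mathbf z)=0$, then (9) and (10) give $|u_{pij}|\le Cm\epsilon_0$ for all $i,j$, and so $z_p<1/3$. Thus, if $\mathbf z$ is not good, some node has $g_p(\mathbf z)=1$ and $z_p<2/3$. For this node, (9) gives $|u_{pij}|\le1/10$ for all $i,j$. Applying (11) to the copy found above yields
$$\|\mathbf v_{pi}-g(\mathbf v_{pi})\|_\infty\le\tfrac1{20}+\tfrac1{100}+2\epsilon_0<\tfrac13.$$
This proves the claim.

### C.2 One Loop Removes the Boundary Rest Points

Let $\mathbf y_\pm=\big((\mathbf u,\boldsymbol\alpha,\boldsymbol\beta)\pm(\mathbf v,\mathbf z,\boldsymbol\psi)\big)/\sqrt2$. In these orthogonal coordinates,
$$\Phi_0=\tfrac12\|\mathbf y_+\|^2-\tfrac12\|\mathbf y_-\|^2+\Psi.$$
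Since $m$ is even, $\mathbf y_-$ has even dimension $2k$. We identify it with a vector in $\mathbb C^k$ and put
$$A=E+\mathrm i\,\mathbf 1\mathbf 1^\top,\qquad E=\operatorname{diag}(1,\dots,k).$$
As a real matrix, $A$ has antisymmetric part $\mathbf c\mathbf b^\top-\mathbf b\mathbf c^\top$, where $\mathbf b=(\mathbf 1,0)$ and $\mathbf c=(0,\mathbf 1)$. So $A$ is a symmetric matrix plus a rank-one matrix. Also, $\|A\|\le2k$. We claim that, for all real $\mu$,
$$\|(A-\mu)\mathbf y\|\ge\|\mathbf y\|/(81k^2).\tag{12}$$

Let $\|\mathbf y\|=1$, and suppose that $\varrho=\|(A-\mu)\mathbf y\|\le1$. The imaginary part of $\mathbf y^*(A-\mu)\mathbf y$ is $|\mathbf 1^\top\mathbf y|^2$, so $|\mathbf 1^\top\mathbf y|\le\sqrt\varrho$. It follows that $\|(E-\mu)\mathbf y\|\le2\sqrt{k\varrho}$.

We have $|j-\mu|\ge1/2$ for every index $j$ except possibly one, say $j_0$. The coordinates other than $j_0$ thus have norm at most $4\sqrt{k\varrho}$. The bound on $\mathbf 1^\top\mathbf y$ then gives $|y_{j_0}|\le5k\sqrt\varrho$. Hence $1\le9k\sqrt\varrho$, which proves (12).

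Now set $\gamma=\epsilon_0/(16kL)$ and $R=200k^2L/\gamma$, and define
$$F_0(\mathbf y_+,\mathbf y_-)=-\nabla\Phi_0+(0,\gamma A\mathbf y_-).$$
Suppose that $\mathbf y=(\mathbf y_+,\mathbf y_-)$ satisfies $\|F_0(\mathbf y)-\mu\mathbf y\|\le\epsilon_0/2$, where $\mu\ge0$, and $\mu=0$ unless $\|\mathbf y\|=R$. The two components give
$$(1+\mu)\|\mathbf y_+\|\le2L,\qquad\|(\gamma A+1-\mu)\mathbf y_-\|\le2L.$$
By (12), $\|\mathbf y_-\|\le162k^2L/\gamma$. Therefore $\|\mathbf y\|<R$ and $\mu=0$. The second inequality now gives $\|\mathbf y_-\|\le4L$, and so
$$\|\nabla\Phi_0(\mathbf y)\|\le\epsilon_0/2+8k\gamma L=\epsilon_0.$$
By Section C.1, $\mathbf y$ contains a good vector, which we find by inspection. In the original coordinates, $F(\mathbf w)=F_0(R\mathbf w)$ is a one-loop field of polynomial size. The lemma follows with $\epsilon_1=\epsilon_0/2$. ∎

## D Proof of Theorem 8

Take $F$ and $\epsilon_1$ from Lemma 7, and let $P$ be the distribution from Theorem 5 that $(\epsilon_1/3)$-emulates $F$. Let $\theta=(\mathbf w,\xi)$ be an $\epsilon$-rest point, where $\epsilon$ is a sufficiently small inverse polynomial. Let $V$ be a point of the convex hull in Definition 2 that is within $\epsilon$ of a normal vector $\mathbf n$. Below, $C$ denotes polynomials that do not depend on $\epsilon$.

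Since $K$ is a product and $\xi^*(\mathbf w)\in K_0$, we have $\mathbf n_\xi\cdot e\ge0$. Hence $V_\xi\cdot e\ge-\epsilon\|e\|$.

Suppose that $\|e\|\ge3r/4$. Then (E2) applies at every $\theta'$ within $\epsilon$ of $\theta$, and it gives $D_\xi(\theta')\cdot e\le-\lambda r+C\epsilon$. This inequality passes to $V$, which is a contradiction.

So $\|e\|<3r/4$, and all such $\theta'$ lie in the tube. By (E1) and the Lipschitz continuity of $F$,
$$\|V_w-\kappa F(\mathbf w)\|\le\kappa(\epsilon_1/3+C\epsilon).$$
Thus $\|F(\mathbf w)-\mathbf n_w/\kappa\|\le\epsilon_1$, and $\mathbf w$ solves the problem of Lemma 7. ∎

## E Proof of Theorem 9

We use the loop as a clock. It makes two registers copy from each other in turn, following the scheme of Branicky (1995).

Take $\sigma$ from Appendix C, and let $\operatorname{sg}(a)=2\sigma(2a+\frac12)-1$, applied coordinatewise. This equals $\operatorname{sign}(a)$ when $|a|\ge1/4$. Let $G$ be the multilinear extension of $g$, composed with $\operatorname{sg}$. Both $G$ and $\operatorname{sg}$ are constant within $\ell_\infty$-distance $1/2$ of each vertex of the cube. Put $\alpha(a)=5\sigma(4a-1)$.

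For a clock $\mathbf o\in\mathbb R^2$ and registers $\mathbf u,\mathbf v\in\mathbb R^m$, define
$$E=\tfrac12\alpha(o_1)\|\mathbf v-G(\mathbf u)\|^2+\tfrac12\alpha(-o_1)\|\mathbf u-\operatorname{sg}(\mathbf v)\|^2.$$
In the coordinates $(\Lambda\mathbf o,\mathbf u,\mathbf v)$, let
$$F_0=-\nabla\Big[\tfrac{\Lambda^2}4(1-\|\mathbf o\|^2)^2+E\Big]+(\Lambda\mathbf o^\perp,0,0),\qquad\mathbf o^\perp=(-o_2,o_1).$$
The last term is a symmetric linear map plus a rank-one map. The flow of $F_0$ is
$$\dot{\mathbf o}=(1-\|\mathbf o\|^2)\mathbf o+\mathbf o^\perp-\Lambda^{-2}\nabla_oE,\qquad\dot{\mathbf u}=-\nabla_uE,\qquad\dot{\mathbf v}=-\nabla_vE.\tag{13}$$

We work in the region $\|\mathbf o\|,\|\mathbf u\|_\infty,\|\mathbf v\|_\infty\le2$. There, $\|\nabla_oE\|\le Cm$ for an absolute constant $C$. Fix a small absolute constant $\nu$, and take
$$\Lambda=\lceil20Cm/\nu\rceil,\qquad R=2\Lambda+4m,\qquad\epsilon=\nu/(100R).$$
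The region lies inside the ball of radius $R$. We apply Theorem 5 and Lemma 6 to the one-loop field $F(\mathbf w)=F_0(R\mathbf w)/R$, starting from $\mathbf o=(0,-1)$ and $\mathbf u=\mathbf v=\mathbf z^0$.

By (2), on every time interval of length at most $10$ within the region, the path satisfies the integrated form of (13) with error at most $\nu$. This remains true when the term $\Lambda^{-2}\nabla_oE$ is dropped.

We construct times $\tau_k$, with $\tau_0=0$, at which
$$\operatorname{dist}\big(\mathbf o,\{0\}\times[-1.05,-0.95]\big)\le\nu,\qquad\|\mathbf u-\mathbf z^k\|_\infty\le\tfrac14,\qquad\|\mathbf v\|_\infty\le\tfrac32.\tag{14}$$

**The clock.** The exact clock turns counterclockwise at unit angular speed, and its radius contracts to one. By Grönwall's inequality in two dimensions, the path stays within a constant multiple of $\nu$ of the exact clock for slightly more than one revolution. So it returns to the segment in (14) after one revolution, at a time $\tau_{k+1}$ with $6\le\tau_{k+1}-\tau_k\le7$.

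During the first half of this revolution, $\alpha(-o_1)=0$ and $\int\alpha(o_1)\ge5$. During the second half, the two roles are exchanged.

**The registers.** Consider the first half. While $\mathbf u$ is within $1/2$ of $\mathbf z^k$, the equations are
$$\dot{\mathbf u}=0,\qquad\dot{\mathbf v}=\alpha(o_1)(\mathbf z^{k+1}-\mathbf v).$$
So $\mathbf u$ moves by at most $\nu$, and these equations hold throughout the half. Subtracting the accumulated error and solving the linear equation shows that $\mathbf v(\tau)$ is within $2\nu$ of
$$\mathbf z^{k+1}+\exp\Big(-\int_{\tau_k}^{\tau}\alpha(o_1)\Big)\big(\mathbf v(\tau_k)-\mathbf z^{k+1}\big).$$
At the end of the half, $\|\mathbf v-\mathbf z^{k+1}\|_\infty\le2.5\exp(-5)+2\nu<1/8$.

In the second half, the same argument shows that $\mathbf v$ moves by at most $\nu$ and that $\mathbf u$ ends within $1/8$ of $\mathbf z^{k+1}$. This restores (14), and it shows that the path never leaves the region. If $z^k_j=z^{k+1}_j$, then $u_j$ stays within $1/4+3\nu$ of this value during the whole revolution.

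Let $T_k$ be the last trial placed at or before time $\tau_k$. Choose test instance $j$ as a multiple of the coordinate vector of $u_j$, so that its score is $C'u_j$. Whenever the theorem asserts a label, $u_j$ has that sign and $|u_j|\ge1/2$. For DSAL, $\rho$ is bounded in the tube, so a large constant $C'$ prevents rejection. ∎

## F Proof of Corollary 10

1. Apply Theorem 9 with $m=1$, $g(z)=-z$ and $\zeta=0.01$.

2. Let $P$ be the distribution from part 1, and let $h$ be its parameter from Section A.2. Give $P$ total mass $0.01$. Put mass $0.99$ on one new instance with label $+1$, namely $h^{10}$ times the coordinate vector of $u_1$.

   In the tube, the new instance has a smaller absolute score than every other instance. So best-of-$B$ selects from $P$ with probability $100^{-B}$, and it then has the same conditional law as before. The drift becomes $100^{-B}D+O(h^{10})$, and the Hessian in Appendix B becomes $100^{-B}H+O(h^{10})$. The proofs of Lemma 6 and Theorem 9 therefore still apply. The new instance is classified correctly when $z^k=1$ and incorrectly when $z^k=-1$.

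3. Fix a polynomial-space machine for a PSPACE-complete language. Encode each tape cell, with the head and state information, by a constant number of bits. Its step map is local. We arrange that one designated bit equals $-1$ until the machine accepts, and equals $+1$ forever afterwards. Theorem 9, with $\zeta=0.01$ and with $\eta_t=1/(t+\operatorname{poly}(m))$ where step sizes are needed, gives the reduction. For the last statement, use a machine that counts through all binary strings on its tape and then accepts. It runs for $2^{\Omega(m)}$ steps, and $T_k>k$ for every $k$. ∎
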